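# A Short Proof of the (m+1)-Approximation for the Multi-dimensional Minimum Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rapine and Yaman showed that the minimum knapsack problem with $m$ covering constraints, nonnegative data and $n$ bounded integer variables has an $(m+1)$-approximation running in $O(mn^2)$ time and $O(mn)$ space. We prove this theorem from one short lemma, without dynamic programming or linear programming. Once a copy of the most expensive item of an optimal solution has been selected, the plain greedy rule satisfies any one constraint at an extra cost of at most the optimum. The inequality behind the lemma also gives the guarantee of the original recursive algorithm. As by-products, we obtain guarantee $m+1$ in $O(mn\log n)$ time and, for $m\ge2$, guarantee $m$ in $O(mn^2)$ time.

*Key words:* Minimum knapsack, Covering integer program, Approximation, Greedy algorithm, Filtering

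## 1. Introduction

An instance of the multi-dimensional minimum knapsack problem (mD-minKP) has items $N=\{1,\dots,n\}$ and positive demands $D_1,\dots,D_m$. Item $j$ comes in a finite number $b_j\ge1$ of copies. Each copy costs $f_j>0$ and contributes a utility $u_{ij}\ge0$ towards demand $i$. The task is to solve

$$
\begin{aligned}
\min\quad & f(x)=\sum_{j\in N}f_jx_j\\
\text{s.t.}\quad & u_i(x)=\sum_{j\in N}u_{ij}x_j\ge D_i, \qquad i=1,\dots,m,\\
& 0\le x\le b,\quad x\in\mathbb Z^n.
\end{aligned}
$$

We call an integer vector $0\le x\le b$ a *selection*, and write $e_j$ for the selection made of one copy of item $j$. We assume that the instance is feasible, which is checked by testing $x=b$, and denote its optimal value by OPT. The dimension $m$ is part of the input. Running times count arithmetic operations, including comparisons and rounding.

The purpose of this note is to give a simpler proof of the main theorem of Rapine and Yaman [9]: mD-minKP can be approximated within a factor $m+1$ in $O(mn^2)$ time and $O(mn)$ space.

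We first review the related work. For one constraint and binary variables, Csirik et al. [1] prove a guarantee of 2 for a heuristic of Gens and Levner. This heuristic scans the items by cost per unit of utility and discards each item that would complete the cover, recording a candidate solution as it does so. They reach $3/2$ by fixing one item beforehand.

Rapine and Yaman [9] extend the discarding heuristic to $m$ constraints by dynamic programming. Their algorithm, $m$-Greedy, has a subproblem for each initial segment of the constraints and each forced item. An item discarded in one dimension is forced in the next, so that two dimensions share its cost. The analysis combines a feasibility lemma, two lower bounds on the optima of the subproblems, and an induction on the guarantee.

A second approach is *filtering*: guess the most expensive items of an optimal solution and forbid all other items that cost more. It descends from the partial enumeration of Sahni [10]. Combined with LP rounding, it yields approximation schemes for fixed $m$; see Frieze and Clarke [3], Pritchard [8] and Grobben et al. [4], and see Kulik et al. [7] for related schemes. With a single guessed item $g$, rounding up an optimal basic solution costs at most $\mathrm{OPT}+mf_g$ [9, Section 5]. This is a short route to the factor $m+1$, but it solves $n$ linear programs with $m$ rows and does not give the time bound. For large $m$, LP rounding also gives the better factor $O(\log m)$ [5].

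Our proof uses known ingredients: filtering, the exchange argument behind Dantzig's solution of the fractional knapsack problem [2], and a comparison with the componentwise maximum of the current and optimal solutions, as in Koufogiannakis and Young [6]. The idea of sharing an item between dimensions comes from [9], where filtering is applied on top of the dynamic program. Our observation, which we have not seen elsewhere, is that filtering can *replace* the dynamic program. In each dimension, the greedy rule overshoots by one copy, of cost at most $f_g$. In each dimension it also saves $f_g$, because a copy of $g$ is already paid for. The two terms cancel, so no subproblems or discarded items are needed.

Section 2 contains the whole proof, and the later sections are complements. Section 3 applies the same inequality to $m$-Greedy itself. Section 4 treats easy constraints, and Section 5 improves the running time or the guarantee. Section 6 concludes.

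## 2. A greedy algorithm for mD-minKP

Index the items so that $f_1\le\dots\le f_n$. The *density* of item $j$ in dimension $i$ is $d_{ij}=f_j/u_{ij}$, or $+\infty$ if $u_{ij}=0$.

> **Procedure Fill$(x,i,g)$.** Call item $j$ *available* if $j\le g$ and $x_j<b_j$. While $u_i(x)<D_i$, add to $x$ one copy of an available item of smallest density $d_{ij}$, and fail if there is none.
>
> **Algorithm 1.** For each $g\in N$, start from $x=e_g$ and apply Fill$(x,i,g)$ for $i=1,\dots,m$ in turn. Return the cheapest result among the runs that do not fail.

Copies are never removed, so a run that does not fail ends with a feasible selection.

**Lemma 1.** *Let $x^*$ be a feasible selection and let $g$ be the largest index with $x^*_g\ge1$. Started from any selection $x$ with $x_g\ge1$, Fill$(x,i,g)$ does not fail and adds a cost of at most $f(x^*)$.*

**Proof.** If no item is available, the current selection contains $x^*$ and so meets demand $D_i$. Hence the procedure does not fail.

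Suppose it adds at least one copy. Let $l$ be the item added last and $y$ the selection just before this addition; note that $u_{il}>0$. Let $z$ be the componentwise maximum of $x^*$ and the starting selection $x$. Then $u_i(y)<D_i\le u_i(z)$.

- If $y_j>z_j$, then $j$ was chosen while $l$ was available, so $d_{ij}\le d_{il}$.
- If $y_j<z_j$, then $y_j<x^*_j$. Thus $j$ was available at the last step, so $d_{ij}\ge d_{il}$.

Therefore $f_j(y_j-z_j)\le d_{il}\,u_{ij}(y_j-z_j)$ for every $j$, and summing gives

$$
f(y)-f(z)\;\le\; d_{il}\,\bigl(u_i(y)-u_i(z)\bigr)\;\le\;0. \tag{1}
$$

Since $f_l\le f_g$, and since $x$ and $x^*$ both contain a copy of $g$, the final cost is

$$
f(y)+f_l\;\le\; f(z)+f_g\;\le\; f(x)+f(x^*). \qquad\square
$$

**Theorem 1.** *Algorithm 1 is an $(m+1)$-approximation for mD-minKP. It runs in $O(mn^2)$ time and $O(mn)$ space.*

**Proof.** Apply Lemma 1 with $x^*$ optimal. The run for the corresponding $g$ does not fail, and it costs at most $f_g+m\,\mathrm{OPT}\le(m+1)\,\mathrm{OPT}$.

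For each dimension, sort the items of positive utility by density. This is done once, in $O(mn\log n)$ time and $O(mn)$ space in total. A call to Fill is then one $O(n)$ pass over a sorted list, in which an available item $j$ receives $\min\{b_j-x_j,\lceil (D_i-u_i(x))/u_{ij}\rceil\}$ copies at once. The pass stops when the demand is met and fails if the list ends first. There are at most $mn$ calls. $\square$

## 3. The recursive greedy algorithm

The theorem of [9] is stated for the particular algorithm $m$-Greedy, together with a recursive form of the guarantee. We show that both statements also follow from inequality (1). The choice of the item $l$ below is essentially that of [9].

Algorithm $m$-Greedy computes values $\mathcal C(i,k)$ for $0\le i\le m$ and $k\in N$, starting with $\mathcal C(0,k)=f_k$. If $u_{ik}\ge D_i$, it sets $\mathcal C(i,k)=\mathcal C(i-1,k)$. Otherwise it starts from $x=e_k$ and scans all items $l$ by non-decreasing $d_{il}$:

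- If raising $x_l$ to $b_l$ keeps $u_i(x)<D_i$, it does so.
- If not, it *discards* $l$ and leaves $x$ unchanged. Let $y^l$ be the current $x$ with coordinate $l$ raised to the largest integer that keeps the utility below $D_i$. Thus $y^l+e_l$ is a selection meeting demand $D_i$.

It then sets
$$\mathcal C(i,k)=\min\{f(y^l)+\mathcal C(i-1,l): l\text{ discarded}\}.$$
The value returned is $\min_k\mathcal C(m,k)$.

**Lemma 2.** *If a selection $z$ has $z_k\ge1$ and $u_i(z)\ge D_i$, then $\mathcal C(i,k)\le f(z)+\mathcal C(i-1,l)$ for some item $l$ with $z_l\ge1$.*

**Proof.** If $u_{ik}\ge D_i$, take $l=k$. Otherwise the scan ends with $u_i(x)<u_i(z)$. Let $l$ be the first item in scan order whose final value satisfies $x_l<z_l$. Then $z_l\ge1$ and $l$ was discarded. We have $y^l\ge z$ on the items before $l$, and $y^l=e_k\le z$ on the items after $l$. So the termwise comparison leading to (1) holds for $y=y^l$, and $f(y^l)\le f(z)$. $\square$

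Let $\mathrm{OPT}(i,k)$ be the least cost of a selection that contains a copy of $k$ and meets the first $i$ demands.

**Theorem 2** (Theorem 2 and Corollary 1 of [9]).

*(a) If $\mathcal C(i-1,l)\le\alpha\,\mathrm{OPT}(i-1,l)$ for all $l$, then $\mathcal C(i,k)\le(\alpha+1)\,\mathrm{OPT}(i,k)$ for all $k$.*

*(b) Algorithm $m$-Greedy yields a feasible selection of cost at most $(m+1)\,\mathrm{OPT}$ in $O(mn^2)$ time and $O(mn)$ space.*

**Proof.** (a) Apply Lemma 2 to a selection $z$ attaining $\mathrm{OPT}(i,k)$. Since $z_l\ge1$, we have $\mathrm{OPT}(i-1,l)\le f(z)$.

(b) Apply Lemma 2 for $i=m,\dots,1$ with one optimal solution $z$, starting from any item $k$ that it uses. We get $\mathcal C(m,k)\le m\,\mathrm{OPT}+f_l$ for some $l$ used by $z$, and $f_l\le\mathrm{OPT}$.

To recover a solution, set $\hat x^{0,k}=e_k$. Set $\hat x^{i,k}=\hat x^{i-1,k}$ if $u_{ik}\ge D_i$, and otherwise $\hat x^{i,k}=\min\{b,\;y^l+\hat x^{i-1,l}\}$ componentwise, for the minimizing $l$. By induction, $\hat x^{i,k}$ contains $k$, meets the first $i$ demands and costs at most $\mathcal C(i,k)$. After sorting, the table takes $mn$ linear scans. If the minimizers are stored, the returned selection takes $m$ more. $\square$

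## 4. Knapsack problems with easy constraints

Lemma 1 allows any starting selection that contains $g$. This gives at once the improvement found in [9] for the case where some constraints can be handled by a better algorithm.

**Corollary 1.** *Let $\mathcal M$ be a subset of the constraints. Suppose that, for every item $k$, an algorithm $\mathcal A$ finds in time $t_{\mathcal A}$ a selection that contains $k$ and satisfies $\mathcal M$, of cost at most $\alpha$ times that of the cheapest such selection. Then mD-minKP has an $(\alpha+m-|\mathcal M|)$-approximation on these instances, running in time $O(nt_{\mathcal A}+mn^2)$.*

**Proof.** In Algorithm 1, start run $g$ from the output of $\mathcal A$ for $k=g$, and fill only the constraints outside $\mathcal M$. When $g$ is the largest index in an optimal solution, the start costs at most $\alpha\,\mathrm{OPT}$ and each call adds at most OPT. $\square$

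For example, suppose that the items are partitioned into classes and that $\mathcal M$ asks for at least one item from each class. Taking $k$ and a cheapest item of every other class gives $\alpha=1$. With one further knapsack constraint, the guarantee is 2.

## 5. Faster filtering

If every dimension is filled from the same starting selection, different guesses can share their computations. Part (b) below attains the guarantee of the filtered $m$-Greedy of [9, Section 5] without the extra factor $n$ in time that filtering costs there.

**Theorem 3.** *Using $O(mn)$ space, mD-minKP can be approximated*

*(a) within a factor $m+1$ in $O(mn\log n)$ time;*

*(b) if $m\ge2$, within a factor $m$ in $O(mn^2)$ time.*

**Proof.** For a selection $s$ and an item $h$, let $c_i(s,h)$ be the cost added by Fill$(s,i,h)$, or $+\infty$ if it fails. Put
$$B(s,h)=f(s)+\sum_{i=1}^m c_i(s,h).$$
If $B(s,h)$ is finite, the componentwise maximum of the $m$ filled selections is feasible and costs at most $B(s,h)$. After sorting, it is built in $O(mn)$ time. It therefore suffices to find a pair $(s,h)$ for which $B$ is small.

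Let $r=D_i-u_i(s)$. If $r\le0$, then $c_i(s,h)=0$. Otherwise list the items $j\le h$ in density order, with $b_j-s_j$ copies each, and let $l$ be the first item at which the cumulative utility reaches $r$. The call fails if there is no such item. If there is one, and $U$ and $F$ are the total utility and cost of the copies listed before $l$, then

$$
c_i(s,h)=F+f_l\,\lceil (r-U)/u_{il}\rceil. \tag{2}
$$

(a) Minimize $B(e_g,g)$ over $g$. By Lemma 1, the minimum is at most $(m+1)\,\mathrm{OPT}$. For each $i$, keep a balanced binary tree whose leaves are all the items in density order. Each node stores the total utility and cost of the listed copies below it. Passing from $g$ to $g+1$ changes at most two leaves, and (2) is evaluated by one descent from the root. Each pair $(i,g)$ thus takes $O(\log n)$ time.

(b) Minimize $B(e_g+e_h,h)$ over all $h\le g$ with $e_g+e_h\le b$, and compare the result with the feasible selections consisting of a single copy. Let $x^*$ be optimal; we may assume that it has at least two copies. Let $g$ be the largest index used by $x^*$, and $h$ the largest used by $x^*-e_g$.

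Remove one copy of $g$ from the instance and subtract its utilities from the demands. The proof of Lemma 1 does not need positive demands or bounds, so it applies to $x^*-e_g$ in this instance, with starting selection $e_h$. It gives $c_i(e_g+e_h,h)\le\mathrm{OPT}-f_g$. As $m\ge2$,
$$B(e_g+e_h,h)\le 2f_g+m(\mathrm{OPT}-f_g)\le m\,\mathrm{OPT}.$$

For the running time, also sort the items by utility in each dimension. For fixed $h$ and $i$, all $g>h$ share the same list in (2). If they are taken by non-increasing $u_{ig}$, then $r=D_i-u_{ih}-u_{ig}$ never decreases, so $l$ only moves forward. One $O(n)$ pass therefore handles all $g>h$, and a second handles $g=h$. Treating one $h$ at a time requires only $n$ running sums, and the total time is $O(mn^2)$. $\square$

## 6. Conclusion

The factor $m+1$ has a direct explanation: the guessed item costs at most OPT, and after it is selected each constraint costs at most OPT. The argument charges every dimension against the whole optimal solution and takes no credit for the copies bought for earlier dimensions. It would be interesting to know whether accounting for those copies can bring a comparably simple algorithm to the guarantee $1+m/2$, which is obtained in [9] with the help of linear programming.
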